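# The Exact Group Complexity of Compositional Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that generalizes compositionally needs training data from only a few attribute combinations. We determine how few. For $m$ attributes with $d$ values each, Mahajan et al. (2025) proved that $2(md+d\log d)/\delta$ random combinations let compositional risk minimization (CRM) extrapolate to all $d^m$ combinations with probability $1-\delta$. We replace this bound by a hitting time theorem. With probability tending to one as $md\to\infty$, full extrapolation begins at exactly the first draw at which every attribute value has appeared and at least $m(d-1)+1$ combinations have been drawn. No learner can guarantee it earlier. The theorem assumes no relation between $m$ and $d$, and it allows attributes of different sizes. It gives the limit law of the required number of combinations, which has a phase transition at $m=\log d+\log\log d$. We also show that $m(d-1)+1+d\log(d/\delta)$ combinations suffice for every $m$, $d$ and $\delta$.

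## 1 Introduction

Inputs are often described by several attributes, such as the species of a bird and the background behind it. The number of attribute combinations, or *groups*, is exponential in the number of attributes, so a training set misses most of them. A theory of compositional generalization should say how many groups a learner must see before it can handle the rest.

Mahajan et al. (2025) studied this question for additive energy distributions. Their method, CRM, is Bayes optimal on the *discrete affine hull* of the training groups. Their Theorem 3 shows that, for large $d$, the hull of $2c(md+d\log d)$ uniformly random groups is the whole grid $[d]^m$ with probability at least $1-1/c$. This leaves open the location of the threshold, the dependence on the confidence level, and the reason that smaller training sets fail.

Two obstructions are easy to see: some attribute value may be missing, or there may be fewer groups than an additive function has degrees of freedom. We prove that with high probability there is no other obstruction. The paper makes three contributions.

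- *The exact hitting time.* The hull fills the grid at the very draw that removes the later of the two obstructions (Theorem 2). This holds uniformly over the number and sizes of the attributes, and it determines the success probability at every sample size up to $o(1)$.
- *An explicit finite bound.* The factor $1/\delta$ in the earlier guarantee can be replaced by an additive term $d\log(1/\delta)$ (Theorem 1). This bound also covers correlated attributes.
- *Optimality among learners.* For any number of attributes, no method can guarantee full extrapolation before the hull fills the grid (Proposition 1).

## 2 Problem Setting

### 2.1 Additive Energies and CRM

Groups are the elements of $\mathcal Z=[d_1]\times\dots\times[d_m]$, where $m\ge1$ and every $d_i\ge2$. Put
$$n=\sum_i d_i,\qquad N=1+\sum_i(d_i-1),\qquad D=\max_i d_i,$$
so that $n/2<N\le n$. The vector $\sigma(z)\in\{0,1\}^n$ concatenates the one-hot encodings of $z_1,\dots,z_m$. Logarithms are natural.

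We use the model of Mahajan et al. (2025). An *additive energy distribution* (AED) gives each group a positive density on a Euclidean input space, of the form
$$p(x|z)\propto\exp\Big(-\sum_iE_i(x,z_i)\Big)=\exp\big(-\langle\sigma(z),E(x)\rangle\big).$$
Training and test data share these densities. The training prior $p(z)$ has support $S\subseteq\mathcal Z$. The test prior $q(z)$ is known and has support $\mathcal Z$. A learner receives the training distribution, and it achieves *Cartesian product extrapolation* (CPE) if it outputs the test posterior $q(z|x)$ for almost every $x$.

CRM first fits a classifier on $S$ of the form
$$\hat p(z|x)=\frac{p(z)\exp\big(-\langle\sigma(z),\hat E(x)\rangle-\hat B(z)\big)}{\Lambda(x)},$$
where $\Lambda(x)$ is the normalizer. It then outputs
$$\hat q(z|x)\propto q(z)\,e^{-\langle\sigma(z),\hat E(x)\rangle-B^\star(z)},\qquad B^\star(z)=\log\mathbb E_{x\sim p}\big[e^{-\langle\sigma(z),\hat E(x)\rangle}/\Lambda(x)\big].$$
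As in the original analysis, we assume that the first stage is exact, meaning $\hat p(z|x)=p(z|x)$.

### 2.2 Random Training Groups

The discrete affine hull $\mathsf{DAff}(S)$ is the set of $z\in\mathcal Z$ for which $\sigma(z)$ is an affine combination of the vectors in $\sigma(S)$. Draw $z^1,z^2,\dots$ independently and uniformly from $\mathcal Z$, and let $S_s=\{z^1,\dots,z^s\}$. Define
$$\tau=\min\{s:\mathsf{DAff}(S_s)=\mathcal Z\},\qquad \kappa=\min\{s:\text{every value of every attribute occurs in }S_s\}.$$
The two obstructions above say that $\tau\ge\max(N,\kappa)$ always holds (Lemma 1). We also write
$$\mu(s)=\sum_i d_i\,e^{-s/d_i},$$
which approximates the expected number of values still missing after $s$ draws.

## 3 Sharp Guarantees for Compositional Generalization

### 3.1 Extrapolation as a Hitting Time

We first check that $\tau$ is the right quantity for every learner.

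**Proposition 1.** *Fix a training prior for each nonempty support $S$.*

*(a) If $\mathsf{DAff}(S)=\mathcal Z$, then CRM achieves CPE for every AED.*

*(b) For every map from training distributions to classifiers, there is a single AED on which it fails to achieve CPE for all $S$ with $\mathsf{DAff}(S)\ne\mathcal Z$.*

Part (a) is Theorem 2 of Mahajan et al. (2025). Part (b) extends their perturbation argument for two attributes and is proved in Appendix A.1. So the best success probability that can be guaranteed with $s$ random groups is $\Pr[\tau\le s]$, and CRM attains it.

### 3.2 An Explicit Bound on the Growth of the Hull

Our first bound has no hidden constants and does not require uniform sampling.

**Theorem 1.** *Suppose the groups are drawn independently from a distribution with $\Pr[z_i=a\mid z_1,\dots,z_{i-1}]\ge\gamma>0$ for all $i$, all $a$ and all values of $z_1,\dots,z_{i-1}$. Then for every integer $k\ge0$,*
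$$\Pr[\tau>N+k]\le(1-\gamma)^{k+1}/\gamma .$$
*In particular, with $s\ge N+D\log(D/\delta)$ uniform draws, CRM achieves CPE with probability at least $1-\delta$.*

The proof is in Appendix A.2. When all $d_i=d$, this bound is below $2(md+d\log d)/\delta$ for every $m$, $d$ and $\delta<1$. For $m=d=10$ and $\delta=0.01$, the earlier formula asks for about $24{,}600$ groups. The displayed inequality shows that $156$ suffice, and at least $91$ are necessary.

### 3.3 The Exact Hitting Time

Theorem 1 adds the costs of the two obstructions. Our main result shows that only the larger cost is paid, with no lower-order term.

**Theorem 2.** *There is an absolute constant $C$ such that, under uniform sampling, for all $m\ge1$, all $d_1,\dots,d_m\ge2$ and every integer $k\ge0$,*
$$\Pr\big[\tau>\max(N+k,\kappa)\big]\le C\min\Big\{2^{-k},\ \frac1{\sqrt{N/D+\log N}}\Big\}+CN^{-1/6}.$$
*In particular, with probability $1-O(1/\sqrt{\log N})$,*
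$$\tau=\max(N,\kappa).$$

*Proof sketch.* We stop at the first time $s\ge N+k$ at which few values are expected to be missing. If the hull is smaller than the product of the observed values, then some additive function vanishes on $S_s$ but not on that product. Reducing modulo 2 and taking a union bound shows that this function must be far from constant. Such a function rarely vanishes at a fresh random group. On the other hand, every linear relation among the draws is long, so many draws lie in the span of the others. A leave-one-out argument shows that these two facts are unlikely to hold together. After time $s$, the missing values arrive one at a time, and the hull remains the product of the observed values. Appendix A.3 gives the full proof.

Combining Theorem 2 with the distribution of $\kappa$ (Lemma 2) gives the success probability at every sample size.

**Corollary 1.** *Uniformly over integers $s\ge1$ and over all attribute sizes,*
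$$\Pr[\tau\le s]=\mathbf 1\{s\ge N\}\,e^{-\mu(s)}+O\big(1/\sqrt{\log N}\big).$$

When all $d_i=d$, we have $\mu(s)=md\,e^{-s/d}$. Hence, as $md\to\infty$ in any manner,
$$\frac{\tau}{\max\{m(d-1)+1,\ d\log(md)\}}\longrightarrow1\quad\text{in probability.}$$

### 3.4 Further Consequences

**When is the smallest conceivable training set enough?** By Corollary 1, exactly $N$ random groups suffice with probability tending to one if and only if $\mu(N)\to0$. For equal sizes, $\log\mu(N)=\log(md)-m+(m-1)/d$. So if $d\to\infty$ and $m-\log d-\log\log d\to c\in\mathbb R$, then
$$\Pr[\tau=N]\to\exp(-e^{-c}).$$
Above this window, random groups are as efficient as an optimally designed training set.

**Does the hull grow gradually?** It does not when $\mu(N)\to0$. In that case
$$\mathbb E\,\frac{|\mathsf{DAff}(S_{N-1})|}{|\mathcal Z|}=\Pr\big[z^N\in\mathsf{DAff}(S_{N-1})\big]\le\Pr[\tau>N]\to0 .$$
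A single draw takes the hull from a vanishing fraction of the grid to all of it.

**Does sampling with replacement matter?** Deleting repeated draws gives sampling without replacement, and it preserves the identity $\tau=\max(N,\kappa)$. If $\tau=\kappa$, the same draw still achieves both events. If $\tau=N$, the first $N$ draws were already distinct.

## 4 Related Works

**Compositional Generalization.** Dong and Ma (2022) and Lachapelle et al. (2023) proved extrapolation results for additive functions and additive decoders. CRM, the discrete affine hull and the question studied here come from Mahajan et al. (2025). They bound $\mathbb E\tau$ and apply Markov's inequality, which is the source of their factor $1/\delta$.

**Tensor Completion.** The matrix with rows $\sigma(z^t)$ also governs rank-one tensor completion. Gomez-Leos and López (2025) use $O(d^2\log d)$ samples for fixed $m$. The results of Hamaguchi and Tanigawa (2024) place the threshold at $(1+o(1))d\log d$, again for fixed $m$.

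**Ranks of Random Matrices.** Two boundary cases of Theorem 2 are classical. For $m=2$ it is the bipartite form of the hitting time theorem for graph connectivity (Bollobás and Thomason, 1985). For $d=2$ it is the nonsingularity theorem of Komlós (1967), for which Tikhomirov (2020) gives a much smaller error term than ours. For matrices with independent entries, see Addario-Berry and Eslava (2014) and Basak and Rudelson (2018).

The closest model has rows that are uniform $m$-subsets of $[n]$, without a block structure. In that model, Cooper, Frieze and Pegden (2019) prove a hitting time theorem over $\mathbb F_2$ for fixed $m$. Ferber, Kwan and Sauermann (2022) prove that the square matrix is nonsingular with high probability when $\min(m,n-m)\ge(1+\varepsilon)\log n$. Vojnović and Wang (2026) find the sharp threshold over $\mathbb R$ for fixed $m$. For $m=o(n/\log n)$, they show that $\max\{n,c(n/m)\log n\}$ rows suffice for any fixed $c>2$.

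For the block model, Theorem 2 is exact in all the corresponding ranges, including the window where the two obstructions compete. We know of no earlier result that determines $\tau$, even to first order, when $m$ and $d$ both grow.

## 5 Conclusion

Under additive energies and uniformly random groups, full compositional generalization typically becomes possible as soon as every value has been seen and $N$ groups have been drawn. CRM achieves it at that moment, and no learner can guarantee it sooner.

**Limitations.** Like the theorem it improves, our result counts groups and assumes an exact fit on each of them. It does not bound the number of inputs needed per group. Theorem 2 requires uniform sampling, its constant is large, and we do not claim that its error rate is optimal. For small grids, Theorem 1 is the more useful bound.

## References

- L. Addario-Berry and L. Eslava. Hitting time theorems for random matrices. *Combin. Probab. Comput.* 23, 2014.
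- A. Basak and M. Rudelson. Sharp transition of the invertibility of the adjacency matrices of sparse random graphs. arXiv:1809.08454, 2018.
- B. Bollobás and A. Thomason. Random graphs of small order. *Random Graphs '83*, 1985.
- C. Cooper, A. Frieze and W. Pegden. On the rank of a random binary matrix. 2019. arXiv:1806.04988.
- K. Dong and T. Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. Preprint, 2022.
- A. Ferber, M. Kwan and L. Sauermann. Singularity of sparse random matrices: simple proofs. 2022. arXiv:2011.01291.
- A. Gomez-Leos and O. López. Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. *TMLR*, 2025.
- H. Hamaguchi and S. Tanigawa. Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504, 2024.
- J. Komlós. On the determinant of (0,1) matrices. *Studia Sci. Math. Hungar.* 2, 1967.
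- S. Lachapelle, D. Mahajan, I. Mitliagkas and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.
- D. Mahajan, M. Pezeshki, C. Arnal, I. Mitliagkas, K. Ahuja and P. Vincent. Compositional risk minimization. *ICML*, 2025. arXiv:2410.06303.
- A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* 47, 1988.
- B. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.* 6, 1961.
- M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 2008.
- K. Tikhomirov. Singularity of random Bernoulli matrices. *Ann. of Math.* 191, 2020.
- M. Vojnović and Y. Wang. On maximum likelihood estimation in the β-model for random hypergraphs. arXiv:2610.34443, 2026.

## Appendix A: Proofs

**Remark on proofs.** Several techniques below are borrowed. Conditioning on pivot coordinates in A.2 is an idea of Odlyzko (1988). In A.3, controlling both kernels modulo 2 and then leaving out one row follows Ferber, Kwan and Sauermann (2022), who build on Rudelson and Vershynin (2008). Stopping shortly before the cover time is standard and appears in Cooper, Frieze and Pegden (2019). The additional work here is to make the kernel estimates hold while values are still missing, uniformly over all attribute sizes.

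Besides elementary estimates, we use the Kolmogorov–Rogozin inequality (Rogozin, 1961). There is an absolute constant $C$ such that independent, finitely valued real random variables $X_i$ satisfy
$$\Pr\Big[\sum_iX_i=0\Big]\le C\Big(\sum_i\big(1-\max_v\Pr[X_i=v]\big)\Big)^{-1/2}.\tag{1}$$

A function is *additive* if it has the form $g(z)=\sum_ig_i(z_i)$, that is, if it is a linear function of $\sigma(z)$. For nonempty $S$, let $V_i$ be the set of values of attribute $i$ that occur in $S$, and let $V=\prod_iV_i$. Call $S$ *complete* if $\mathsf{DAff}(S)=V$.

**Lemma 1.** *Over any field, the additive functions on $\mathcal Z$ form a space of dimension $N$. A group $z$ lies in $\mathsf{DAff}(S)$ if and only if every real additive function vanishing on $S$ vanishes at $z$. Moreover, $\mathsf{DAff}(S)\subseteq V$ and*
$$\operatorname{rank}\sigma(S)\le1+\sum_i(|V_i|-1),\tag{2}$$
*with equality if and only if $S$ is complete. In particular, $\mathsf{DAff}(S)=\mathcal Z$ if and only if $\operatorname{rank}\sigma(S)=N$, and $\tau\ge\max(N,\kappa)$.*

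*Proof.* A sum $\sum_ig_i(z_i)$ vanishes on a product set exactly when each $g_i$ is constant on its factor and the constants sum to zero. This gives the dimension $N$, and it shows that $\sigma(V)$ has rank $1+\sum_i(|V_i|-1)$.

The entries of every $\sigma(z)$ sum to $m$. So a linear combination of $\sigma(S)$ that equals $\sigma(z)$ is automatically affine. Thus $z\in\mathsf{DAff}(S)$ if and only if $\sigma(z)\in\operatorname{span}\sigma(S)$, and duality gives the stated criterion. The indicator of a missing value is additive and vanishes on $S$, so $\mathsf{DAff}(S)\subseteq V$. Finally, $S\subseteq V$ gives (2), and equality means that $\sigma(S)$ spans $\sigma(V)$. ∎

### A.1 Proof for Proposition 1(b): No Learner Extrapolates Earlier

Start from any AED $p$, and let $h$ be the indicator of a half-space of inputs. For a real additive function $g$, the densities
$$p_g(x|z)\propto p(x|z)\,e^{g(z)h(x)}$$
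form an AED with energies $E_i(x,a)-g_i(a)h(x)$.

Let $\mathcal F$ be the family of nonempty $S$ with $\mathsf{DAff}(S)\neq\mathcal Z$. For each $S\in\mathcal F$, Lemma 1 gives an additive $g_S$ that vanishes on $S$ and equals $1$ at some group $z_S$. Put $g=\sum_{S\in\mathcal F}k_Sg_S$, where the $k_S$ are independent and uniform on $[K]$, and $K>|\mathcal F|$.

Fix $S$ and all coefficients except $k_S$. The training distribution on $S$ does not depend on $k_S$, so neither does the learner's output. Changing $k_S$ by $j\ne0$ changes the test log-odds of $z_S$ against a fixed member of $S$ by $jh(x)$ plus a constant. This change is nonzero on the half-space or on its complement. So the output is correct for at most one value of $k_S$.

The probability that the learner succeeds for some $S\in\mathcal F$ is therefore at most $|\mathcal F|/K<1$. Hence some $g$ defeats it on all of $\mathcal F$. ∎

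### A.2 Proof for Theorem 1: The Explicit Bound

Let $s=N+k$, and consider the matrix with rows $\sigma(z^1),\dots,\sigma(z^s)$. We reveal it one attribute at a time. Let $\mathcal C_i\subseteq\mathbb R^s$ be spanned by the all-ones vector and the columns of the first $i$ attributes. Then $\dim\mathcal C_i\le N_i:=1+\sum_{j\le i}(d_j-1)$. Define
$$H_i=\{\phi:[d_i]\to\mathbb R\mid\phi(1)=0\},\qquad K_i=\{\phi\in H_i:(\phi(z_i^t))_{t\le s}\in\mathcal C_{i-1}\}.$$
We have $\dim\mathcal C_i=\dim\mathcal C_{i-1}+d_i-1-\dim K_i$, and hence
$$N-\operatorname{rank}\sigma(S_s)=\sum_i\dim K_i .$$

Condition on the first $i-1$ attributes of all draws. Choose a set $P\subseteq[s]$ of $\dim\mathcal C_{i-1}$ coordinates that linearly determine every vector of $\mathcal C_{i-1}$. Condition also on $z_i^t$ for $t\in P$. Then $K_i$ consists of the solutions in $H_i$ of the equations
$$\phi(z_i^t)=\lambda_t(\phi),\qquad t\notin P,$$
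where each $\lambda_t$ is a fixed linear functional. The remaining $z_i^t$ are independent, and each takes every value with probability at least $\gamma$.

Impose these equations one at a time, and let $K$ be the solution space just before equation $t$. The $d_i$ functionals $\phi\mapsto\phi(a)-\lambda_t(\phi)$ have no common nonzero root in $H_i$, because a common root is a constant function. So at least $\dim K$ of them are nonzero on $K$. The dimension therefore drops by one with probability at least $\gamma\dim K$, and its conditional expectation after the step is at most $(1-\gamma)\dim K$.

There are at least $s-N_{i-1}$ equations, so
$$\mathbb E\dim K_i\le(d_i-1)(1-\gamma)^{s-N_{i-1}}\le\sum_{j=N_{i-1}}^{N_i-1}(1-\gamma)^{s-j}.$$
Summing over $i$ gives
$$\Pr[\tau>s]\le\sum_{j=1}^{N-1}(1-\gamma)^{s-j}\le(1-\gamma)^{k+1}/\gamma .$$
For uniform draws, take $\gamma=1/D$. The bound is then at most $De^{-k/D}$, and Proposition 1(a) gives the statement about CRM. ∎

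### A.3 Proof for Theorem 2: The Exact Hitting Time

From now on, $C$ and $c$ denote positive absolute constants that may change between lines. By enlarging $C$, we may assume that $n$ exceeds any given absolute constant.

Call an integer $s$ *admissible* if $s\ge N$ and $\mu(s)\le\frac16\log n$. Every admissible $s$ satisfies $s>n/2$ and
$$s/D\ge\tfrac13\log n.\tag{3}$$
Indeed, if $D\le\sqrt n$ then $s/D\ge\sqrt n/2$. Otherwise $\sqrt n\,e^{-s/D}\le\mu(s)\le\log n$, which also gives (3).

We deduce the theorem from two lemmas and prove them afterwards.

**Lemma 2.** *For every integer $s\ge N$, we have $\big|\Pr[\kappa\le s]-e^{-\mu(s)}\big|\le Cn^{-1/6}$.*

**Lemma 3.** *For admissible $s$,*
$$\Pr[S_s\text{ is not complete}]\le C\min\{2^{N-s},\sqrt{D/s}\}+Cn^{-1/6}.$$

*Proof of Theorem 2.* Let $s$ be the least admissible integer with $s\ge N+k$. Then $2^{N-s}\le2^{-k}$. From (3) and $s\ge N$ we also get $s/D\ge\frac14(N/D+\log N)$. So by Lemma 3, $S_s$ is complete except with the probability allowed in the theorem.

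Next we show that no later draw is likely to contain two new values. Fix values of two different attributes $i$ and $j$, and put $\rho=(1-1/d_i)(1-1/d_j)$. Since $1-\rho\ge1/d_i$, the probability that both first appear in the same draw after time $s$ is
$$\frac1{d_id_j}\cdot\frac{\rho^s}{1-\rho}\le\frac{e^{-s/d_i-s/d_j}}{d_j}.$$
The sum over all such pairs of values is at most
$$\mu(s)\sum_je^{-s/d_j}\le\mu(s)\Big(\frac{\mu(s)}{\sqrt s}+ne^{-\sqrt s}\Big)\le Cn^{-1/6},$$
where we split the sum according to whether $d_j\ge\sqrt s$.

Adding a draw with at most one new value preserves completeness. With no new value, neither side of (2) changes. With exactly one, both sides increase by one. Outside the exceptional events, $S_t$ is therefore complete for all $t\ge s$, and so $\tau\le\max(s,\kappa)$.

If $s=N+k$, this is the claim. Otherwise $s-1\ge N$ and $\mu(s-1)>\frac16\log n$, so Lemma 2 gives $\Pr[\kappa<s]\le Cn^{-1/6}$. Outside this event as well, $\tau\le\kappa$. ∎

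*Proof of Lemma 2.* The sequences $(z_i^t)_{t\ge1}$ for different $i$ are independent. Read each one up to its own independent Poisson time of mean $u$. The counts of the values are then independent Poisson variables, so all values appear with probability
$$G(u)=\prod_i(1-e^{-u/d_i})^{d_i}.$$
Put $u_\pm=s\pm s^{2/3}$. Chernoff bounds for the $m$ Poisson times give
$$G(u_-)-me^{-cs^{1/3}}\le\Pr[\kappa\le s]\le G(u_+)+me^{-cs^{1/3}}.$$

When $s$ is replaced by $u_\pm$, the terms of $\mu$ with $d_i\ge s^{5/6}$ change by a factor $1+O(s^{-1/6})$. The other terms total at most $ne^{-s^{1/6}/2}$ at each of the three times. Hence
$$\mu(u_\pm)=(1+O(s^{-1/6}))\mu(s)+O(s^{-1/6}).$$
Since $ve^{-v/2}$ is bounded for $v\ge0$, it follows that $e^{-\mu(u_\pm)}=e^{-\mu(s)}+O(s^{-1/6})$. The upper bound now follows from $G(u)\le e^{-\mu(u)}$.

If $s$ is not admissible, then $e^{-\mu(s)}<n^{-1/6}$ and the lower bound is trivial. If $s$ is admissible, compare the two products factor by factor, using $0\le e^{-v}-(1-v)\le v^2$. With (3) and $u_-\ge3s/4$, this gives
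$$e^{-\mu(u_-)}-G(u_-)\le\sum_id_ie^{-2u_-/d_i}\le\mu(u_-)e^{-u_-/D}\le n^{-1/4}\log n .\qquad∎$$

The proof of Lemma 3 needs one estimate for each kernel of the matrix with rows $\sigma(z^t)$.

**Additive functions that vanish on the sample.** A *pattern* is a pair $(b,W)$, where $b\in\mathbb F_2$ and $W=(W_1,\dots,W_m)$ consists of sets $W_i\subseteq[d_i]$ with $|W_i|\le d_i/2$, not all empty. Its *weight* and its associated function are
$$w(W)=\sum_i\frac{|W_i|}{d_i},\qquad f_{b,W}(z)=b+\sum_i\mathbf 1\{z_i\in W_i\}\pmod2 .$$
A pattern is a *witness* for $S$ if $f_{b,W}$ vanishes on $S$ and $W_i\subseteq V_i$ for every $i$.

For $f:\mathcal Z\to\mathbb F_2$ and uniform $z$, let $\beta(f)=\mathbb E_z(-1)^{f(z)}$, so that $\Pr[f(z)=0]=(1+\beta(f))/2$. A pattern of weight $w$ satisfies
$$|\beta(f_{b,W})|=\prod_i\Big(1-\frac{2|W_i|}{d_i}\Big)\le e^{-2w},\qquad \Pr[f_{b,W}(z)=0]\le\frac{1+e^{-2w}}2\le e^{-w+w^2/2}.\tag{4}$$
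The last step uses $\cosh w\le e^{w^2/2}$.

The *spread* of a real additive function $g$ is
$$y(g)=\sum_i\big(1-\max_v\Pr[g_i(z_i)=v]\big).$$
It is well defined because $g$ determines each $g_i$ up to a constant.

**Lemma 4.** *If a real additive function $g$ vanishes on a nonempty set $S$ but not on all of $V$, then $S$ has a witness of weight at most $y(g)$.*

*Proof.* Let $U_i\subsetneq V_i$ be the complement in $V_i$ of a largest level set of $g_i|_{V_i}$. For every $v$ we have $|U_i|\le|\{a\in[d_i]:g_i(a)\neq v\}|$, so $\sum_i|U_i|/d_i\le y(g)$. On $V$ we can write
$$g(z)=\alpha_0+\sum_i\sum_{a\in U_i}\alpha_{ia}\mathbf 1\{z_i=a\},\qquad\alpha\ne0 .$$

Vanishing on $S$ is a homogeneous linear system in $\alpha$ with integer coefficients. It has a nonzero real solution, so it has an integer solution whose entries have greatest common divisor $1$. Reducing that solution modulo 2 gives $b$ and sets $W_i\subseteq U_i$ such that $f_{b,W}$ vanishes on $S$. Some $W_i$ is nonempty, since otherwise $f_{b,W}$ would be the constant $1$.

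Whenever $|W_i|>d_i/2$, replace $W_i$ by the smaller nonempty set $V_i\setminus W_i$ and flip $b$. This does not change the function on $V$, and the result is the required witness. ∎

**Lemma 5.** *Let $s$ be admissible and put $L=s/(100D)$. With probability at least $1-Cn^{-1/6}$, every witness for $S_s$ has weight greater than $L$.*

*Proof.* For every $u\ge0$,
$$\sum_We^{-u\,w(W)}\le\prod_i(1+e^{-u/d_i})^{d_i}\le e^{\mu(u)}.\tag{5}$$
We bound the expected number of witnesses in three ranges of the weight $w$. Say that a draw $z$ *meets* $W$ in coordinate $i$ if $z_i\in W_i$.

*Range 1: $w\le s^{-2/3}$.* Suppose $(0,W)$ is a witness. Since $W_i\subseteq V_i$ for all $i$, some draw meets $W$. By parity, that draw meets $W$ in at least two coordinates, which for a given draw has probability at most $w^2/2$. Applying (4) to the other draws, the probability that $(0,W)$ is a witness is at most
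$$\tfrac12sw^2\,e^{-(s-1)(w-w^2/2)}\le Cs^{-1/3}e^{-sw}.$$
If $(1,W)$ is a witness, every draw meets $W$. This has probability at most
$$w^s\le s^{-2s/3}\le s^{-1/3}e^{-s^{1/3}}\le s^{-1/3}e^{-sw}.$$
By (5), this range contributes at most $Cs^{-1/3}e^{\mu(s)}\le Cn^{-1/6}$.

*Range 2: $s^{-2/3}<w\le1/10$.* By (4), a pattern is a witness with probability at most $e^{-0.95sw}\le e^{-0.05s^{1/3}}e^{-0.9sw}$. Hölder's inequality gives $\mu(0.9s)\le n^{0.1}\mu(s)^{0.9}\le n^{0.1}\log n$. By (5), this range contributes at most
$$2\exp\big(-0.05s^{1/3}+n^{0.1}\log n\big)\le e^{-cn^{1/3}}.$$

*Range 3: $1/10<w\le L$.* Here $\sum_i|W_i|\le Dw\le s/100$. Since $n\le2s$, there are at most $(200e)^{s/100}\le e^{0.07s}$ choices of $W$. The function $(1+e^{-2w})/2$ is decreasing, so by (4) each pattern is a witness with probability at most $e^{-0.095s}$. This range contributes at most $2e^{-0.025s}$.

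Adding the three contributions proves the lemma. ∎

**Linear relations among the draws.** For $\ell\ge1$, let $\pi_\ell$ be the probability that $\sigma(z^1)+\dots+\sigma(z^{2\ell})\equiv0\pmod2$.

**Lemma 6.** *If $3D\le n$ and $s\le2n$, then*
$$\sum_{1\le\ell\le n/4000}\binom s{2\ell}\pi_\ell\le\frac Cn .$$

*Proof.* We have $\pi_\ell=\prod_iP_{d_i}(\ell)$, where $P_d(\ell)$ is the probability that $2\ell$ uniform draws from $[d]$ contain each value an even number of times. With independent uniform signs $\varepsilon_a$,
$$P_d(\ell)=\mathbb E\Big(\frac{\varepsilon_1+\dots+\varepsilon_d}{d}\Big)^{2\ell},$$
so $P_d(\ell)$ is nonincreasing in $\ell$. A union bound over pairings, followed by the AM–GM inequality, gives
$$P_d(\ell)\le P_d(j)\le(2j-1)!!\,d^{-j}\le(j/d)^j\qquad(1\le j\le\ell).$$

Fix $\ell\le n/4000$ and put $\theta=3\ell/n<1/2$. We claim that $P_d(\ell)\le(2\theta)^{\theta d}$ for $2\le d\le D$. Write $u=\theta d$, and note that $u\le\ell$ because $3D\le n$.

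- If $u\ge1$, take $j=\lceil u\rceil\le\min(\ell,2u)$. Then $(j/d)^j\le(2\theta)^j\le(2\theta)^u$.
- If $u<1$, take $j=1$. Then $1/d\le(2\theta)^u$, because
$$u\log\frac1{2\theta}=u\log\frac d2+u\log\frac1u\le\log\frac d2+\frac1e\le\log d .$$

Multiplying over the attributes gives $\pi_\ell\le(2\theta)^{\theta n}=(6\ell/n)^{3\ell}$. Also $\binom s{2\ell}\le(en/\ell)^{2\ell}$ and $216e^2<1600$. The sum in the lemma is therefore at most
$$\sum_{1\le\ell\le n/4000}\Big(\frac{1600\,\ell}n\Big)^\ell\le\frac{1600}n\sum_{\ell\ge1}\ell\,(0.4)^{\ell-1}\le\frac Cn .\qquad∎$$

*Proof of Lemma 3.* Let $\mathcal E$ be the event that $S_s$ is not complete and that every witness has weight greater than $L=s/(100D)$. By Lemma 5, it suffices to bound $\Pr[\mathcal E]$.

On $\mathcal E$, Lemma 1 gives a real additive function $g$ that vanishes on $S_s$ but not on all of $V$. Lemma 4 then shows that a witness exists and that $y(g)>L$. By (3) and (4), the function $f$ associated with that witness satisfies
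$$|\beta(f)|\le e^{-2L}\le\eta:=n^{-1/150}.$$

*Step 1: counting over $\mathbb F_2$.* There are $2^N$ additive functions over $\mathbb F_2$. With $f$ uniform among them, a union bound gives
$$\Pr[\mathcal E]\le2^{N-s}\,\mathbb E_f\big[(1+\beta(f))^s\,\mathbf 1\{|\beta(f)|\le\eta\}\big].\tag{6}$$
If $s>2N$, this is at most $((1+\eta)/\sqrt2)^s\le e^{-cn}$, and the lemma follows.

Assume from now on that $s\le2N$. Then $s\le2n$, and (3) gives $D\le6n/\log n\le n/3$. So Lemma 6 applies.

Expand $(1+\beta)^s$ in (6). The odd powers cancel, because $f\mapsto f+1$ negates $\beta(f)$. For the even powers, write $f(z)=\langle\sigma(z),v\rangle$ with $v$ uniform in $\mathbb F_2^n$. Then
$$\mathbb E_f\,\beta(f)^{2\ell}=\mathbb E_{z^1,\dots,z^{2\ell}}\,\mathbb E_v(-1)^{\langle\sigma(z^1)+\dots+\sigma(z^{2\ell}),\,v\rangle}=\pi_\ell .$$
We use Lemma 6 for $\ell\le n/4000$. For larger $\ell$ we use $|\beta|\le\eta$ and $\binom s{2\ell}\le(4000e)^{2\ell}$. This gives
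$$\Pr[\mathcal E]\le2^{N-s}\Big(1+\frac Cn+\sum_{\ell>n/4000}(4000e\eta)^{2\ell}\Big)\le C\,2^{N-s}.\tag{7}$$

*Step 2: every real relation is long.* Let $\mathcal R$ be the event that $\sigma(z^1),\dots,\sigma(z^s)$ satisfy a nontrivial real linear relation with at most $n/2000$ nonzero coefficients. Such a relation can be chosen with integer coefficients whose greatest common divisor is $1$. Reducing it modulo 2 gives a nonempty set of at most $n/2000$ indices whose vectors sum to zero modulo 2. This set has even size, as we see by adding the coordinates of the first attribute. By Lemma 6, $\Pr[\mathcal R]\le C/n$.

*Step 3: leaving one draw out.* For $t\le s$, let $\mathcal E_t$ be the event that both of the following hold:

- some real additive function of spread greater than $L$ vanishes at $z^u$ for all $u\in[s]\setminus\{t\}$;
- $\sigma(z^t)$ lies in the span of the vectors $\sigma(z^u)$ with $u\in[s]\setminus\{t\}$.

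Condition on all draws except $z^t$. If the first condition holds, fix one such function, chosen from those draws alone. The second condition forces it to vanish at $z^t$. The coordinates of $z^t$ are independent, so (1) gives $\Pr[\mathcal E_t]\le C/\sqrt L$.

On $\mathcal E$, inequality (2) is strict. Hence $\operatorname{rank}\sigma(S_s)<N\le s$, and the draws satisfy a nontrivial linear relation. Outside $\mathcal R$, this relation involves more than $n/2000$ indices $t$. For each of them $\mathcal E_t$ occurs, since $g$ vanishes on all draws and $y(g)>L$. Markov's inequality gives
$$\Pr[\mathcal E]\le\Pr[\mathcal R]+\frac{2000}n\sum_{t\le s}\Pr[\mathcal E_t]\le\frac Cn+C\sqrt{D/s}.\tag{8}$$

Taking the smaller of (7) and (8) proves Lemma 3, and this completes the proof of Theorem 2. ∎
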